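# The Optimal Defense against Membership Inference for Adaptive Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference (MI) attack tries to decide whether a given record was used in training. Tight bounds on the advantage of such attacks are known for DP-SGD, but they do not say whether another way of estimating gradients would leak less. We study this question over all mechanisms. Suppose that a mechanism holds $n$ records and estimates $T$ adaptively chosen sums of clipped gradients in $\mathbb R^d$, with root mean square error $\rho\ll n$. We show that the smallest possible advantage is

$$\min\left\{\,2\Phi\Big(\frac{\sqrt{dT}}{2\rho}\Big)-1,\ \ \frac{nT}{nT+\rho^2}\,\right\}$$

up to a universal constant, and that each term is asymptotically exact on one side of $d=n$. For $d\ll n$, many rounds and high-probability accuracy, full-batch Gaussian noise is optimal. For $d\gg n$, DP-SGD is strictly suboptimal: the optimal mechanism adds no noise, and keeps using every record that it has once sampled. In each regime, a single mechanism is optimal at all false positive rates. The lower bounds extend to i.i.d. data and, in high dimension, to adversaries who see only the final model.

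## 1 Introduction

A trained model can reveal which records it was trained on [Shokri et al., 2017]. This leakage is commonly measured by the advantage of the best membership inference attack [Yeom et al., 2018]. The standard defense is DP-SGD [Abadi et al., 2016], which replaces each sum of clipped gradients by a noisy sum over a random batch.

Mahloujifar et al. [2022] computed the exact worst-case advantage against this defense. They also gave experimental evidence that, in high dimension, their bound remains tight in weaker security games. Their result is optimal as an analysis of one family of mechanisms. They left open the study of other mechanisms, and the search for the best utility at a given advantage. This leads to the following question:

*Among all mechanisms that estimate adaptively chosen gradients to a given accuracy, which one leaks the least about membership, and how much does it leak?*

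The answer depends on two parameters,

$$\mu=\frac{\sqrt{dT}}{\rho},\qquad \lambda=\frac{nT}{\rho^2},\qquad\text{which satisfy}\quad \frac{\mu^2}{\lambda}=\frac dn .$$

**Our contributions.** Our lower bounds apply to arbitrary mechanisms, which may be biased, nonlinear, stateful and computationally unbounded.

- **More parameters than records.** For $d\gg n$, the optimal advantage is $\lambda/(1+\lambda)$ (Theorem 7). It is attained by a noiseless *sample-and-hold* mechanism. Thus it is the odds $\mathbf{Adv}/(1-\mathbf{Adv})$ that add up over rounds. At $\lambda=3$ and large $T$, the optimum is $0.75$, whereas DP-SGD has advantage at least $0.95$ for every sampling rate and noise level.
- **More records than parameters.** For $d\ll n$ and $T\to\infty$, every accurate mechanism admits attacks that match the whole ROC curve of the Gaussian mechanism (Theorem 9). The optimal advantage is $2\Phi(\mu/2)-1$. For mechanisms that satisfy Rényi differential privacy, this holds in every dimension.
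- **All parameters.** The smaller of the two expressions is optimal up to a universal constant, with no logarithmic loss (Theorem 11).
- **Weaker adversaries.** The sharp bounds extend to the i.i.d. game of Yeom et al. For a fixed number of rounds and large enough dimension, the best defense has the same value in all four games of Mahloujifar et al. (Appendix C).

Mahloujifar et al. showed that adaptivity does not help an adversary against the Gaussian mechanism. Our results show that adaptivity is what stops other mechanisms from doing better (Remark 4).

## 2 Background

This section recalls the mechanisms that we compare against and the earlier lower bounds. We write $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Sampled Gaussian mechanisms

A step of DP-SGD includes each record independently with probability $q$, sums the clipped gradients, adds $\mathcal N(0,\sigma^2I_d)$, and divides by $q$. With clipping norm $1$, its worst-case mean square error is

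$$n(1-q)/q+d\sigma^2/q^2. \tag{1}$$

For $q=1$ and $T$ adaptive steps, any membership test with false positive rate $x$ has true positive rate at most $\Phi(\Phi^{-1}(x)+\sqrt T/\sigma)$ [Dong et al., 2022, Corollary 3.3]. Ullah et al. [2021] used both sampling and noise to bound the total variation between neighboring outputs in convex optimization.

### 2.2 Optimality of Gaussian noise

The closest results with sharp constants concern mechanisms that add data-independent noise. Dong et al. [2021] proved Gaussian optimality within a class of such noises. Wei et al. [2026] proved it among all additive noises as the dimension grows, for $(\epsilon,\delta)$-differential privacy with $\delta$ below a threshold. Neither result covers mechanisms that sample, reweight or keep state.

### 2.3 Tracing attacks

Fingerprinting arguments apply to all mechanisms, but lose constant or logarithmic factors [Bun et al., 2014; Dwork et al., 2015]. Interactive versions give lower bounds for adaptive data analysis [Hardt and Ullman, 2014; Steinke and Ullman, 2015; Lyu and Talwar, 2024] and for gradient oracles [Livni, 2022]. We borrow two ideas from the interactive attacks: encrypting queries with one-time pads, and removing records once they are identified. Our integration by parts is that of the score attack [Cai et al., 2023]. Using near-orthogonality to show that many records are exposed follows Attias et al. [2024]; see also Voitovych et al. [2025].

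The main new ingredient is to give each record its own signal strength, which depends on the evidence collected about it so far. Choosing this strength from a solution of the heat equation removes the loss in the constant.

## 3 Security games and two defenses

In this section we define the problem and give the upper bounds.

### 3.1 Mechanisms and accuracy

Records come from a countably infinite universe. A *mechanism* $M$ holds a multiset $S$ of at most $n$ records. In round $t=1,\dots,T$ it receives a query $g_t$, which maps the universe to the unit ball of $\mathbb R^d$, and it returns $a_t\in\mathbb R^d$. Queries may depend on earlier answers. In training, $g_t(z)$ is the clipped gradient of record $z$ at the current model. The error is $e_t=a_t-\sum_{z\in S}g_t(z)$.

**Definition 1.** A mechanism is *$\rho$-accurate in mean square* if $\mathbb E\sum_t\|e_t\|^2\le\rho^2T$ for every dataset and query strategy. It is *$(\rho,\beta)$-accurate* if $\Pr[\sum_t\|e_t\|^2>\rho^2T]\le\beta$ for every dataset and query strategy.

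Asymptotic statements refer to arbitrary sequences of parameters and mechanisms with $n\to\infty$.

### 3.2 Security games

We use the names of Mahloujifar et al. [2022]. The worst-case game OIG, with addition or removal of a record, is as follows.

1. The adversary chooses, possibly at random, a dataset $S$ with $|S|<n$ and a target $z$.
2. The challenger draws a bit $b$, and runs $M$ on $S\cup\{z\}$ if $b=1$ and on $S$ if $b=0$.
3. The adversary asks $T$ adaptive queries and guesses $b$.

In the i.i.d. game YIG, the adversary does not know the other records.

1. The adversary chooses, possibly at random, a distribution $\mathcal D$.
2. The challenger runs $M$ on $S\sim\mathcal D^n$, and the adversary asks $T$ adaptive queries.
3. The adversary receives a uniform element of $S$ if $b=1$, or a fresh draw from $\mathcal D$ if $b=0$, and guesses $b$.

In either game, $\mathbf{TPR}_M(x)$ is the supremum of the true positive rates of adversaries whose false positive rate is at most $x$. The advantage is $\mathbf{Adv}(M)=\sup_x(\mathbf{TPR}_M(x)-x)$.

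### 3.3 Two defenses

The first defense is the Gaussian mechanism with $q=1$ and $\sigma=\rho/\sqrt d$. It is $\rho$-accurate in mean square, and in OIG it satisfies

$$\mathbf{TPR}(x)\le\Phi(\Phi^{-1}(x)+\mu),\qquad \mathbf{Adv}\le2\Phi(\mu/2)-1. \tag{2}$$

The second defense adapts an idea from streaming algorithms [Estan and Varghese, 2002; Manku and Motwani, 2002]. Once a record has been exposed, using it again costs nothing.

> **Algorithm 1 (Sample-and-hold).** Initially no record is held. In round $t$:
> 1. Sample each record that is not held, independently, with probability $q_t=n/(\rho^2+nt)$.
> 2. Return $a_t=\sum_{z\text{ held}}g_t(z)+q_t^{-1}\sum_{z\text{ sampled}}g_t(z)$.
> 3. Hold the sampled records from now on.

**Proposition 2.** *Algorithm 1 is unbiased given the past and $\rho$-accurate in mean square. In OIG it satisfies $\mathbf{TPR}(x)\le(\lambda+x)/(1+\lambda)$, and so $\mathbf{Adv}\le\lambda/(1+\lambda)$.*

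*Proof.* A record is not held after $t$ rounds with probability $\prod_{j\le t}(1-q_j)=\rho^2/(\rho^2+nt)$. Given the past and $g_t$, each record that is not held contributes an independent centered error. Its mean square is at most $(1-q_t)/q_t=(\rho^2+n(t-1))/n$. Hence $\mathbb E\|e_t\|^2\le\rho^2$.

With probability $1/(1+\lambda)$ the target is never sampled. Conditioned on this event, the transcript has the same law as when $b=0$. □

**Remark 3.** Suppose that $T\to\infty$. The Gaussian mechanism is then $((1+o(1))\rho,o(1))$-accurate by the law of large numbers. The same holds for Algorithm 1 if $\lambda=\Theta(1)$ and $T=o(n)$ (Appendix B). Both upper bounds transfer to YIG (Appendix C).

**Remark 4 (Adaptivity is essential).** Suppose that the queries are fixed in advance and $\rho^2\gg n$. Draw one batch at rate $q=\sqrt n/\rho$ and reuse it in every round, without noise. The mean square error is at most $\rho\sqrt n=o(\rho^2)$, and the advantage is at most $q=o(1)$. In this range, no non-adaptive attack can prove the lower bounds below.

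## 4 Membership inference bounds for arbitrary mechanisms

Our main results are Theorems 7, 9 and 11. All three use the same random queries. The adversary gives each record a score in each round. A non-member's score is centered, while accuracy forces a weighted average of the members' scores to be close to $1$. The attacks differ in their choice of weights.

We need the following concentration bounds, whose proof is deferred to Appendix A.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ have mutually independent centered coordinates, bounded by $2$ in absolute value. For fixed $c_i\in[-1,1]$ and $D\ge0$, and a universal constant $C$,*

$$\mathbb E\Big\|\sum_ic_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\Big\|\le C(\sqrt{nd}+d), \tag{3}$$

$$\mathbb E\sup_{\|u\|\le1}\sum_i\big(|\langle\xi_i,u\rangle|-D\big)_+^2\le C\big(d+ne^{-D^2/32}\big). \tag{4}$$

### 4.1 Weighted fingerprinting queries

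**Records.** Identify the universe with $\mathbb N\times\{\pm1\}^{dT}$. The adversary creates records $z_i=(i,\kappa_{i,1},\dots,\kappa_{i,T})$ for $i\le N$, with independent uniform keys $\kappa_{i,t}\in\{\pm1\}^d$.

In OIG, we take $N=n$, a uniform target, and $S$ equal to the remaining records. In YIG, we take $N=n^3$ and $\mathcal D$ uniform on the records. There we condition on all draws being distinct, which has probability $1-O(1/n)$.

Let $I$ be the set of indices in the mechanism's dataset. When $b=1$, we have $|I|=n$, and the target is uniform in $I$ independently of the interaction.

**Queries.** Fix $K\ge1$ such that $w:=K\rho/n\le1/2$. In round $t$ the adversary proceeds as follows.

1. Choose weights $h_{i,t}\in[0,1]$ as a function of the earlier rounds.
2. Draw $p_t\in[-w,w]^d$ with independent coordinates of density $w^{-1}\cos^2(\pi p/(2w))$. Given $p_t$, draw $y_{i,t}\in\{\pm1\}^d$ with mean $h_{i,t}p_t$, independently over records and coordinates.
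3. With $\odot$ denoting the coordinatewise product, ask the query
$$g_t(i,\kappa_1,\dots,\kappa_T)=\mathbf 1\{i\le N,\ h_{i,t}>0\}\;(y_{i,t}\odot\kappa_{i,t})\odot\kappa_t/\sqrt d.$$
Thus $g_t(z_i)=y_{i,t}/\sqrt d$ whenever $h_{i,t}>0$.
4. Form an estimate $\hat H_t\in[0,n]$ of $H_t=\sum_{i\in I}h_{i,t}$, as described below. Put $r_t=a_t-\hat H_tp_t/\sqrt d$ and $u_t=\psi(r_t)$, where $\psi$ is the projection onto the ball of radius $K\rho$.
5. Give record $i$ the score
$$s_{i,t}=\frac{\langle\xi_{i,t},u_t\rangle}{\sqrt d},\qquad\text{where}\quad \xi_{i,t}^j=\frac{y_{i,t}^j}{1+h_{i,t}\,p_t^j\,y_{i,t}^j}\quad(j\le d).$$

**Estimating $H_t$.** In OIG take $\hat H_t=\sum_{i\le n}h_{i,t}$, which is exact when $b=1$.

We consider YIG only when $d\to\infty$ and $\alpha:=\rho/n\to0$. There the adversary runs the construction in the first $d-1$ coordinates, scaled by $\sqrt{1-\alpha}$, and puts $\sqrt\alpha\,h_{i,t}$ in the last coordinate. Undoing the scalings gives an answer in dimension $d-1$ and an estimate of $H_t$, which we clip to $[0,n]$. This changes $d$ and $\rho$ by factors $1+o(1)$, and we keep the same letters.

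For a mechanism that is accurate in mean square, put $\chi_t=1$. For a $(\rho,\beta)$-accurate mechanism, let $\chi_t$ indicate that its first $t$ answers are within the total error budget. In all cases, when $b=1$,

$$\sum_t\mathbb E\chi_t\|e_t\|^2\le\rho^2T,\qquad \sum_t\mathbb E\chi_t(\hat H_t-H_t)^2\le\gamma^2n^2T, \tag{5}$$

where $\gamma=0$ in OIG and $\gamma=\sqrt\alpha$ in YIG.

**Independence.** Let $\mathcal F_{t-1}$ be generated by $I$, the members' keys, and all the randomness of rounds $1,\dots,t-1$. Given $\mathcal F_{t-1}$ and $p_t$, the variables $\xi^j_{i,t}$ are independent, centered and bounded by $2$. Their variances are $1/(1-(h_{i,t}p_t^j)^2)\in[1,1+2w^2]$.

For $i\notin I$, the key $\kappa_{i,t}$ is a one-time pad. Hence, given $\mathcal F_{t-1}$:

> $(\ast)$ The triple $(a_t,\hat H_t,\chi_t)$ is a function of $(y_{i,t})_{i\in I}$ and of randomness independent of $(p_t,y_{1,t},\dots,y_{N,t})$.

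It follows that, for any mechanism and any $i\notin I$, conditionally on $(\mathcal F_{t-1},p_t,u_t)$,

$$\mathbb E s_{i,t}=0,\qquad \frac{\|u_t\|^2}d\le\mathbb Es_{i,t}^2\le(1+2w^2)\frac{\|u_t\|^2}d, \tag{6}$$

and $s_{i,t}$ is subgaussian at scale $O(\|u_t\|/\sqrt d)$. The next lemma describes the members' scores.

**Lemma 6.** *Let $b=1$. Define*

$$\zeta=\frac{\sqrt n}\rho+K\gamma,\qquad R_t^2=\mathbb E\chi_t\|r_t\|^2,\qquad \eta_t=\Big|\mathbb E\chi_t\sum_{i\in I}h_{i,t}(s_{i,t}-1)\Big|.$$

*Then $\sum_t\mathbb E\chi_t\|r_t-e_t\|^2\le\zeta^2\rho^2T$ and $\sum_tR_t^2\le(1+\zeta)^2\rho^2T$. Moreover,*

$$\sum_t\eta_t\le\eta\, nT,\qquad\text{where}\quad\eta=\gamma+\frac{\pi(1+\zeta)}K+\frac{(1+\zeta)^2}{K^2}.$$

*Proof.* We drop the index $t$ within a round. We have

$$r-e=\sum_{i\in I:\,h_i>0}\frac{y_i-h_ip}{\sqrt d}+(H-\hat H)\frac p{\sqrt d}. \tag{7}$$

The first term has mean square at most $n$, and $\|p\|/\sqrt d\le w$. The first two claims follow from (5) and Minkowski's inequality.

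Let $\nu$ be the density of $p$. It vanishes on the boundary of the cube, and $\mathbb E\|\nabla\log\nu\|^2=d\pi^2/w^2$. The gradient in $p$ of the log-likelihood of $(y_i)_{i\in I}$ is $\sum_{i\in I}h_i\xi_i$.

Let $F\in\mathbb R^d$ be a square-integrable function of the past, of $p$, and of the arguments in $(\ast)$. Suppose that $F$ is uniformly Lipschitz in $p$. Integration by parts in $p$ gives

$$\mathbb E\Big[\operatorname{div}_pF+\Big\langle F,\ \nabla\log\nu+\sum_{i\in I}h_i\xi_i\Big\rangle\Big]=0.$$

By Cauchy–Schwarz,

$$\frac1{\sqrt d}\,\Big|\mathbb E\Big\langle F,\sum_{i\in I}h_i\xi_i\Big\rangle+\mathbb E\operatorname{div}_pF\Big|\le\frac\pi w\big(\mathbb E\|F\|^2\big)^{1/2}. \tag{8}$$

Take $F=\chi\,\psi(a-\hat Hp/\sqrt d)$. By $(\ast)$,

$$\frac{\operatorname{div}_pF}{\sqrt d}=-\chi\hat H\,\frac{\operatorname{tr}\psi'(r)}d.$$

The last fraction lies in $[0,1]$, and equals $1$ when $\|r\|<K\rho$. Markov's inequality therefore gives

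$$\eta_t\le\mathbb E\chi|\hat H-H|+\frac{nR_t^2}{K^2\rho^2}+\frac{\pi nR_t}{K\rho}.$$

Sum over $t$ and apply Cauchy–Schwarz. □

### 4.2 More parameters than records

**Theorem 7 (Optimality of sample-and-hold).** *Let $T=o(n)$, $n=o(d)$ and $\lambda=\Theta(1)$. Suppose that $M$ is $\rho$-accurate in mean square, or $(\rho,o(1))$-accurate. Then, in both OIG and YIG, for every fixed $x\in(0,1)$,*

$$\mathbf{TPR}_M(x)\ge\frac{\lambda+x}{1+\lambda}-o(1).$$

*In particular, $\mathbf{Adv}(M)\ge\lambda/(1+\lambda)-o(1)$.*

*Proof.* Our bound on the false positive rate will hold for every mechanism. A $(\rho,\beta)$-accurate mechanism can be changed to answer exactly from the round in which it would exceed its budget. This changes the true positive rate by at most $\beta$. We may thus assume mean square accuracy and $\chi_t=1$.

*The attack.* Let $Z_{i,t}=\sum_{j\le t}h_{i,j}s_{i,j}$, and let $B=LKT/\mu$ for a parameter $L$. Record $i$ is *flagged* as soon as $|Z_{i,t}|>B$. Its weight is $1$ up to and including that round, and $0$ afterwards. The adversary guesses "member" if the target is flagged.

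For a non-member, (6) gives $\mathbb EZ_{i,T}^2\le2K^2\rho^2T/d=2(KT/\mu)^2$. The false positive rate is therefore at most $2/L^2$.

*Counting flagged members.* Let $b=1$. Let $P_t$ be the expected number of unflagged members after round $t$. Put $m_t=P_{t-1}-P_t$ and $\bar P=P_T/n$. The true positive rate is $1-\bar P$, so we may assume $\bar P>0$.

Write $\mathbb E\sum_{i\in I}h_{i,t}s_{i,t}=J_t+G_t$. Here $J_t$ comes from the members that become flagged in round $t$, and $G_t$ from those that remain unflagged. A record's total score before the round in which it is flagged lies in $[-B,B]$. Hence

$$\Big|\sum_{j\le t}G_j\Big|\le nB\quad\text{for every }t. \tag{9}$$

Let $\Xi_t$ be the $d\times n$ matrix with columns $\xi_{i,t}/\sqrt d$ for $i\in I$. Applying (3) to its rows gives

$$\omega^2:=\max_t\mathbb E(\|\Xi_t\|-1)_+^2\le\max_t\mathbb E\|\Xi_t^\top\Xi_t-I_n\|\le C\Big(\sqrt{\tfrac nd}+\tfrac nd\Big)+2w^2. \tag{10}$$

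The scores of any $k$ members sum to at most $\sqrt k\,\|\Xi_t\|\,\|u_t\|$. Since $\|u_t\|\le\min\{\|r_t\|,K\rho\}$, Cauchy–Schwarz gives $J_t\le\sqrt{m_t}(R_t+K\rho\omega)$. As $\mathbb EH_t=P_{t-1}$, we obtain

$$P_{t-1}\le\eta_t+G_t+\sqrt{m_t}\,(R_t+K\rho\omega). \tag{11}$$

Divide by $P_{t-1}$ and sum over $t$. Summation by parts and (9) give $\sum_tG_t/P_{t-1}\le2nB/P_T$. Also $\sum_tm_t/P_{t-1}^2\le1/P_T-1/n$. Lemma 6 and Cauchy–Schwarz now yield

$$1-\frac{\eta+2LK/\mu}{\bar P}\le(1+\zeta+K\omega)\sqrt{\frac{1/\bar P-1}\lambda}. \tag{12}$$

In OIG, this inequality uses no asymptotic assumption.

*Taking limits.* Fix a large $K$ and take $L=K$. The hypotheses imply that $w,\gamma,\omega\to0$ and $\mu\to\infty$. We claim that, for large $n$,

$$\bar P\le\frac1{1+\lambda}+O(1/K), \tag{13}$$

with an implied constant independent of $K$. We may assume $\bar P\ge1/(1+\lambda)$. By passing to subsequences, it suffices to prove the theorem when $T\to\infty$ and when $T$ is constant.

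If $T\to\infty$, then $\zeta=\sqrt{\lambda/T}+K\gamma\to0$, and (13) follows from (12).

If $T$ is constant, then $\rho^2=\Theta(n)$, $G_t=o(n)$ and $\eta_t=O(n/K)$. Put $\rho_t^2=\mathbb E\|e_t\|^2$ and $V_t=\sum_{i\in I}h_{i,t}\xi_{i,t}/\sqrt d$. For an unflagged record, $y^j_{i,t}-p_t^j=(1-(p_t^j)^2)\xi^j_{i,t}$. So (7) shows that $r_t-e_t-V_t$ has mean square $o(n)$. Inequality (8) with $F=e_t$ gives $\mathbb E\langle e_t,V_t\rangle=O(n/K)$. Therefore

$$R_t^2\le\rho_t^2+P_{t-1}+O(n/K).$$

Squaring (11) gives $P_{t-1}^2\le m_t(\rho_t^2+P_{t-1})+O(n^2/K)$, which rearranges to

$$\Big(\frac1{P_t}-\frac1{P_{t-1}}\Big)\rho_t^2\ge1-O(1/K).$$

Divide by $\rho_t^2$ and sum. Since $\sum_t\rho_t^{-2}\ge T/\rho^2$, this proves (13).

Finally, let the adversary also accept an unflagged target with probability $x-2/K^2$. Its false positive rate is at most $x$. Its true positive rate is at least $1-(1-x)/(1+\lambda)-O(1/K)$. Let $K\to\infty$. □

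**Remark 8 (DP-SGD is strictly suboptimal).** In the regime of Theorem 7, mean square accuracy and (1) force $q\ge\lambda/(\lambda+T)$ and $\sigma\sqrt T\le qT/\mu=o(qT)$. With $S=\emptyset$ and a constant query, the adversary observes $b\cdot\mathrm{Bin}(T,q)+\mathcal N(0,\sigma^2T)$. If $qT$ is bounded, the noise vanishes. If $qT\to\infty$, the threshold $qT/2$ has advantage $1-o(1)$. So DP-SGD has advantage at least $1-(1+\lambda/T)^{-T}-o(1)$ in OIG. This exceeds the optimum for every $T\ge2$, and approaches $1-e^{-\lambda}$ as $T$ grows.

### 4.3 More records than parameters

**Theorem 9 (Optimality of Gaussian noise).** *Let $T\to\infty$, $\rho=o(n)$ and $\mu=\Theta(1)$. Suppose that $M$ is $(\rho,o(1))$-accurate and that one of the following holds.*

*(a) $d=o(n)$.*

*(b) For some fixed order $a>1$, the Rényi divergence of the transcript on $S\cup\{z\}$ from the transcript on $S$ is $O(1)$, uniformly over $S$, $z$ and query strategies.*

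*Then in OIG, for every fixed $x\in(0,1)$,*

$$\mathbf{TPR}_M(x)\ge\Phi(\Phi^{-1}(x)+\mu)-o(1).$$

*In particular, $\mathbf{Adv}(M)\ge2\Phi(\mu/2)-1-o(1)$. Under (a), the same holds in YIG if also $d\to\infty$ and $n=o(\rho^2)$.*

The attack tracks the probability that a record would eventually be accepted, if its remaining scores behaved as a member's do under the Gaussian mechanism. The weights are the derivatives of this probability. Lemma 6 then shows that its average over the members is almost conserved.

*Proof.* In OIG the adversary may use fewer records, so replace $n$ by $\min\{n,\lfloor\rho^2/T^{1/4}\rfloor\}$. Since $\rho^2=\Theta(dT)$, this preserves the hypotheses. In both games we now have $n=o(\rho^2)$.

Fix $K\ge1$ and $c\in\mathbb R$. Then $w,\zeta\to0$ and $\eta\le5/K+o(1)$. In this proof, implied constants may depend on $K$.

*The attack.* Define

$$\Delta_{i,t}=\frac\mu Ts_{i,t},\qquad v_t=\frac{\|u_t\|^2}{\rho^2T}\le\frac{K^2}T.$$

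Start with $X_{i,0}=\tau_0=0$, and call round $t$ *live* if $\tau_{t-1}\le1+1/K$. In a live round, add $\Delta_{i,t}$ to $X_i$ and $v_t$ to $\tau$. In other rounds, leave them unchanged. For large $T$ we always have $\tau_t\le1+2/K$. On this range, the function

$$U(x,\tau)=\Phi\Big(\frac{x-c}{\sqrt{1+3/K-\tau}}\Big)$$

has bounded derivatives of each order. It satisfies $U_\tau=-U_{xx}/2$ and $0<U_x\le\sqrt K$. Put $Y_{i,t}=X_{i,t}+\mu(1-t/T)$, and use the weights

$$h_{i,t}=\mathbf 1\{t\text{ is live}\}\;U_x(Y_{i,t-1},\tau_{t-1})/\sqrt K.$$

The adversary accepts target $i$ with probability $U(X_{i,T},\tau_T)$.

*False positives.* Let $i\notin I$. By (6), $\Delta_{i,t}$ is conditionally centered, with variance $v_t+O(w^2/T)$ and third absolute moment $O(T^{-3/2})$. Taylor's formula and the heat equation show that $\mathbb EU(X_{i,t},\tau_t)$ changes by $O(w^2/T+T^{-3/2})$ per round. The false positive rate is therefore $U(0,0)+o(1)$.

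*True positives.* Let $b=1$. Let $t^*$ be the last live round with $\chi_t=1$, or $0$ if there is none. If $\chi_T=1$ and some round is not live, then

$$\sum_t\chi_t\|r_t-e_t\|^2\ge\big(\sqrt{1+1/K}-1\big)^2\rho^2T.$$

By Lemma 6, this has probability $O(\zeta^2)$. Hence $t^*=T$ with probability $1-o(1)$. Since $Y_{i,T}=X_{i,T}$, the true positive rate is

$$\frac1n\,\mathbb E\sum_{i\in I}U(Y_{i,t^*},\tau_{t^*})+o(1). \tag{14}$$

Each summand starts at $U(\mu,0)$. Its increment in a round $t\le t^*$ is

$$U_x\cdot\frac\mu T(s_{i,t}-1)+\frac12U_{xx}\cdot(\Delta_{i,t}^2-v_t)+O\Big(\min\{\Delta_{i,t}^2,|\Delta_{i,t}|^3\}+T^{-3/2}\Big), \tag{15}$$

with derivatives evaluated at $(Y_{i,t-1},\tau_{t-1})$. The mixed terms are absorbed using $|\Delta|/T\le\min\{\Delta^2,|\Delta|^3\}+T^{-3/2}$.

By our choice of weights and Lemma 6, the first term of (15) contributes at most $\sqrt K\mu\eta\le5\mu/\sqrt K+o(1)$ to (14) in absolute value. We show that the other two terms contribute $o(1)$.

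*Case (a).* Write $u_t=K\rho\,\hat u_t$, so that

$$\|\hat u_t\|\le1,\qquad\Delta_{i,t}=\frac K{\sqrt T}\langle\xi_{i,t},\hat u_t\rangle,\qquad v_t=\frac{K^2}T\|\hat u_t\|^2.$$

The coefficients $U_{xx}$ are bounded and $\mathcal F_{t-1}$-measurable. By (3),

$$\mathbb E\Big|\sum_{i\in I}U_{xx}\cdot(\Delta_{i,t}^2-v_t)\Big|\le\frac{K^2}T\,\mathbb E\Big\|\sum_{i\in I}U_{xx}\cdot(\xi_{i,t}\xi_{i,t}^\top-I_d)\Big\|=O\Big(\frac{\sqrt{nd}+d+nw^2}T\Big).$$

This is $o(n/T)$, as required. For the remainder, take $D=T^{1/10}$ and use

$$\min\{\Delta_{i,t}^2,|\Delta_{i,t}|^3\}\le\frac{(2DK)^3}{T^{3/2}}+\frac{4K^2}T\big(|\langle\xi_{i,t},\hat u_t\rangle|-D\big)_+^2.$$

By (4), the remainder contributes $O(D^3/\sqrt T+d/n+e^{-D^2/32})=o(1)$.

*Case (b).* For the target $i$, define

$$W=\max_t\Big|\sum_{j\le t,\ j\text{ live}}U_{xx}(Y_{i,j-1},\tau_{j-1})(\Delta_{i,j}^2-v_j)\Big|+\sum_t|\Delta_{i,t}|^3.$$

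Because the target is uniform, it suffices to show that $\mathbb E[W\mid b=1]=o(1)$.

Fix $k\ge\max\{2,a/(a-1)\}$ and first let $b=0$. By (6), the sum inside the maximum is a martingale plus a term of size $O(w^2)$. The martingale increments have $L^k$ norm $O(1/T)$. The Doob and Burkholder inequalities, together with subgaussianity for the cubic terms, give $\|W\|_{L^k}=O(T^{-1/2}+w^2)$.

The variable $W$ is a function of the adversary's coins and the transcript. By (b), the likelihood ratio of this view has bounded $L^a$ norm under $b=0$. Hölder's inequality gives $\mathbb E[W\mid b=1]=o(1)$.

In both cases, the false positive rate is $U(0,0)+o(1)$ and the true positive rate is at least $U(\mu,0)-5\mu/\sqrt K-o(1)$. As $K\to\infty$, these approach $\Phi(-c)$ and $\Phi(\mu-c)$. Letting $c\downarrow-\Phi^{-1}(x)$ completes the proof. □

An $(\epsilon,\delta)$-differentially private mechanism satisfies $\mathbf{TPR}(x)\le e^\epsilon x+\delta$ in OIG. For fixed $\epsilon$, Theorem 9 therefore gives

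$$\delta\ge\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)-o(1).$$

The right side is the exact privacy profile of the Gaussian mechanism [Balle and Wang, 2018]. This applies already to scalar queries, where $d=1$.

**Remark 10.** Theorem 9 needs accuracy with high probability. Consider a mechanism that, with probability $\mu^{-2}$, uses $\mu^2$ times the Gaussian variance throughout, and otherwise answers exactly. It is $\rho$-accurate in mean square and has advantage at most $1-2\Phi(-1/2)/\mu^2$. For large $\mu$ this is smaller than (2). Wei et al. [2026] meet the same nonconvexity for additive noise.

### 4.4 All parameter ranges

**Theorem 11.** *There is a universal constant $c>0$ with the following property. For all $n,d,T\ge1$ and $0<\rho\le n/400$, let $\mathbf{Adv}^*$ be the infimum of the OIG advantage over mechanisms that are $\rho$-accurate in mean square. Then*

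$$c\min\{1,\mu,\lambda\}\le\mathbf{Adv}^*\le\min\Big\{2\Phi(\mu/2)-1,\ \frac\lambda{1+\lambda}\Big\}\le\min\{1,\mu,\lambda\}.$$

*Proof.* The upper bound follows from (2) and Proposition 2. For the lower bound, we first find universal constants $c_0,C_0>0$ such that

$$200\rho\le n\le\rho^2,\quad\lambda\ge\tfrac12,\quad\mu\ge C_0\quad\Longrightarrow\quad\mathbf{Adv}^*\ge c_0. \tag{16}$$

Use the attack of Theorem 7 with $K=100$. Then $w\le1/2$, $\zeta\le1$ and $\eta<0.07$. By (10) and $n/d=\lambda/\mu^2$, we have $(1+\zeta+K\omega)/\sqrt\lambda\le C_1$ for a universal $C_1\ge1$, provided that $\mu\ge1$.

If $\mu\ge20LK$ and $\bar P\ge1/2$, the left side of (12) is at least $1/2$. It follows that $1-\bar P\ge1/(8C_1^2)=:2c_0$. This conclusion also holds if $\bar P<1/2$. Taking $L=\sqrt{2/c_0}$ and $C_0=20LK$ proves (16).

For general parameters, let $M$ have advantage $A$, and put $k=\lceil\max\{1,C_0/\mu,1/\lambda\}\rceil$. It suffices to show that $A=\Omega(1/k)$. By the triangle inequality, the addition of $m$ records can be detected with advantage at most $mA$.

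If $\rho\le400k$, compare the empty dataset with one of size $m=\lceil6\rho\rceil\le n$, using a constant unit query. The average answer has mean square error at most $\rho^2$. Thresholding at $m/2$ and applying Chebyshev's inequality gives $mA\ge7/9$, as required.

If $\rho>400k$, let $M'$ run $M$ on $k$ copies of each record and divide the answers by $k$. It has error $\rho'=\rho/k$ and advantage at most $kA$, on datasets of size at most

$$n'=\min\{\lfloor n/k\rfloor,\lfloor\rho'^2\rfloor\}.$$

These parameters satisfy $200\rho'\le n'\le\rho'^2$, $\mu'=k\mu\ge C_0$ and $\lambda'\ge\min\{k\lambda,T\}/2\ge1/2$. By (16), $kA\ge c_0$. □

## 5 Conclusion

We identified the optimal defense against membership inference for adaptive gradient queries on both sides of $d=n$. When records outnumber parameters, no mechanism improves asymptotically on Gaussian noise. When parameters outnumber records, the optimal mechanism exposes a slowly growing set of records and reuses them.

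The second result also shows a limit of advantage as a privacy goal. Sample-and-hold gives no protection to the records that it holds. By Theorem 9(b), requiring Rényi differential privacy makes the Gaussian mechanism optimal again.

Two questions remain open. When $d=\Theta(n)$, we determine the unrestricted optimum only up to a constant. Our measure of utility is also the accuracy of the gradients against arbitrary queries, and a particular learning task may allow a better trade-off.

## A Proof of Lemma 5

*Proof.* We use standard net arguments [Vershynin, 2018, Chapter 4]. Hoeffding's inequality gives

$$\Pr[|\langle\xi_i,u\rangle|>s]\le2e^{-s^2/(8\|u\|^2)}.$$

For (3), the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^d$ points. At each point, the form is a sum of $n$ independent centered variables with bounded subexponential norms. Bernstein's inequality bounds its tail by $2\exp(-c\min\{s^2/n,s\})$. A union bound and integration over $s$ give (3).

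For (4), let $\mathcal V$ be a $1/2$-net of the sphere with at most $5^d$ points. The unit ball lies in the convex hull of $2\mathcal V$. The sum in (4) is convex in $u$, so it suffices to bound its maximum over $2\mathcal V$.

For $u\in2\mathcal V$, put $Q_i=(|\langle\xi_i,u\rangle|-D)_+$. Then $\Pr[Q_i>s]\le2e^{-D^2/32}e^{-s^2/32}$, and so

$$\mathbb Ee^{Q_i^2/64}\le1+2e^{-D^2/32}.$$

By independence and Jensen's inequality, the expected maximum of $\sum_iQ_i^2$ is at most $64(d\ln5+2ne^{-D^2/32})$. □

## B Accuracy of sample-and-hold with high probability

Let $T\to\infty$, $T=o(n)$ and $\lambda=\Theta(1)$. Then $1/q_t=O(\rho^2/n)$ and $\rho=o(n)$. Given the past and the query, $e_t$ is a sum of independent centered vectors. Hence

$$\mathbb E\|e_t\|^4\le3(n/q_t)^2+n/q_t^3=O(\rho^4).$$

It follows that $\sum_t\|e_t\|^2$ differs from the sum of the conditional means of its terms by $O(\rho^2\sqrt T)$ in $L^2$.

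The conditional mean in round $t$ is at most $N_{t-1}(1-q_t)/q_t$, where $N_{t-1}$ counts the records that are not held. This count is binomial, with standard deviation at most $\sqrt n$. The bound therefore has mean at most $\rho^2$ and standard deviation $O(\rho^2/\sqrt n)$. By the triangle inequality in $L^2$ and Chebyshev's inequality, $\sum_t\|e_t\|^2\le(1+o(1))\rho^2T$ with probability $1-o(1)$.

## C Comparing security games

### C.1 Upper bounds in the i.i.d. game

YIG replaces a record, whereas OIG adds one. Hiding the size of the dataset removes this difference.

**Proposition 12.** *Let $\rho\to\infty$ and $\rho=o(n)$. Any mechanism $M$ with accuracy $\rho$, in either sense of Definition 1, can be turned into a mechanism $M'$ with accuracy $(1+o(1))\rho$ such that*

$$\mathbf{TPR}^{\rm YIG}_{M'}(x)\le\mathbf{TPR}^{\rm OIG}_M(x)+o(1)\quad\text{for all }x.$$

*Proof.* Let $k=\lceil\sqrt\rho\rceil$, and draw $J$ uniformly from $\{1,\dots,k\}$. The mechanism $M'$ discards $\min\{J,|S|\}$ random records and then runs $M$. Each error grows by at most $k$.

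When $b=0$, $M$ receives $n-J$ i.i.d. records, independent of the target. When $b=1$, except with probability $k/n$, it receives the target and $n-J-1$ i.i.d. records. The laws of $J$ and $J+1$ are at total variation distance $1/k$. An OIG adversary that draws $z\sim\mathcal D$ and $S\sim\mathcal D^{n-J}$ can therefore simulate any YIG adversary. It has the same false positive rate, and loses at most $k/n+1/k$ in true positive rate. □

### C.2 Releasing only the final model

In the games OFM and YFM, the adversary chooses a loss $\ell$ in advance, possibly at random. Training starts at $\theta_0=0$, queries the clipped gradients of $\ell(\theta_{t-1},\cdot)$, and sets $\theta_t=\theta_{t-1}-a_t$. The adversary sees only $\theta_T$. Otherwise the games agree with OIG and YIG, so the upper bounds still apply.

We allow piecewise quadratic losses, not necessarily continuous, with gradients taken within each piece. Annamalai [2024] and Steinke et al. [2025] used the model as a memory to attack DP-SGD. The same idea works against every accurate mechanism.

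**Proposition 13.** *If $T$ is constant, Theorem 7 also holds in OFM. It holds in YFM if in addition $d\ge2n^3$.*

*Proof.* As before, we may assume mean square accuracy. Draw the randomness of the flagging attack in advance. Its state before round $t$ is a pair $s=(t,F)$, where $F\subseteq[N]$ is the flagged set. This state determines the query $g^s$.

Put $\delta=(\rho/n)^{1/4}$. Counting an extra start state, there are $T2^N+1\le2^d$ states. By a volume argument, we can assign them points $c(s)$ of norm at most $\delta n$, at mutual distances at least $\delta n/2$, with the start state at $0$.

Suppose that $\|\theta-c(s)\|<\delta n/4$. Read $(c(s)-\theta)/(1-3\delta)$ as the answer to $g^s$, and let $s'$ be the resulting next state. The successor of the start state is $(1,\emptyset)$. Define

$$\ell(\theta,z)=\frac{\|\theta-c(s')\|^2}{2n}+(1-3\delta)\langle g^{s'}(z),\theta\rangle.$$

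Set $\ell=0$ elsewhere, including near the states of round $T$. All gradients have norm at most $1$.

If the states so far have been decoded correctly, and $s_t$ is the state for round $t$, then

$$c(s_t)-\theta_t=(1-3\delta)\sum_{i\in I}g^{s_t}(z_i)+e_t-\Big(1-\frac{|I|}n\Big)\big(\theta_{t-1}-c(s_t)\big).$$

The last term has norm at most $3\delta$, because $|I|\ge n-1$. Until a decoding failure, training thus simulates the flagging attack with answers of accuracy $(1+o(1))\rho$. For the analysis, continue the attack with exact answers after a failure. Then $(\ast)$ and (5) hold, so the proof of Theorem 7 applies.

Each simulated answer has mean square $O(\rho n)=o(\delta^2n^2)$. Since $T$ is constant, decoding fails with probability $o(1)$ for either value of $b$. If it does not fail, $\theta_T$ determines $s_T$ and the last answer, and hence whether the target is flagged. □
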